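# A Short Proof of Optimal Universal Regret with Gradient Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Zhao, and Zhou [2024] showed that one online algorithm, unaware of the curvature of its smooth losses, can attain regret $\mathcal O(\log V_T)$, $\mathcal O(d\log V_T)$, and $\mathcal O(\sqrt{V_T})$ for strongly convex, exp-concave, and convex losses, where $V_T$ is the gradient variation. Their construction, like its recent simplification by Yu and Zhao [2026], rests on an optimistic self-tuning meta learner and three kinds of optimistic base learners. We give a short, self-contained proof that needs none of these components. We add one auxiliary weight to a fixed-rate Prod ensemble and let it set the length of a step along the previous gradient. Conservation of weight then bounds the squared norms of the vectors fed to the ensemble by the empirical gradient variation, after which ordinary Newton steps suffice. The algorithm still uses one gradient per round and $\mathcal O(\log T)$ base learners. It does not need the horizon, and its bounds hide no $\log\log T$ factor.

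## 1 Introduction

In round $t$ of online convex optimization, a learner plays a point $x_t$ of a compact convex set $\mathcal X\subseteq\mathbb R^d$ and then observes the gradient of a convex loss $f_t$ at that point. After $T$ rounds its regret is

$$\mathrm{Reg}_T\triangleq\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).\tag{1.1}$$

The classical rates are $\mathcal O(\sqrt T)$ for convex losses [Zinkevich, 2003], and $\mathcal O(\frac d\alpha\log T)$ and $\mathcal O(\frac1\lambda\log T)$ for $\alpha$-exp-concave and $\lambda$-strongly convex losses [Hazan et al., 2007]. Two refinements concern us.

**Adaptivity to Curvature.** A *universal* algorithm attains all three rates without being told the class or its coefficient. This line of work began with MetaGrad [van Erven and Koolen, 2016] and was developed by Wang et al. [2019, 2020] and Zhang et al. [2022]. Recently, Yang et al. [2027] obtained the three worst-case rates with a single learner, without knowing $T$ and without iterated logarithms.

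**Adaptivity to Gradient Variation.** For smooth losses, the aim is to replace $T$ by the gradient variation [Chiang et al., 2012],

$$V_T\triangleq\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2.\tag{1.2}$$

Yan et al. [2023] did so universally, up to a factor $\sqrt{\log V_T}$ in the convex case. Yan et al. [2024, Theorem 1] removed this factor, and Zhao et al. [2025] added an anytime version.

The simplest approach we know of is that of Yu and Zhao [2026]. By penalizing movement, they need smoothness only on $\mathcal X$ and avoid a fixed-point computation. Their algorithm retains Optimistic-Adapt-ML-Prod [Wei et al., 2016] and three configurations of optimistic mirror descent, each of which requires its own regret analysis.

*Table 1: Ingredients of approaches attaining $\mathcal O(\log V_T)$, $\mathcal O(d\log V_T)$, and $\mathcal O(\sqrt{V_T})$. All use one gradient per round and $\mathcal O(\log T)$ base learners.*

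| Works | Meta update | Base update | Smoothness on | $\log\log T$ treated as constant |
|---|---|---|---|---|
| Yan et al. [2024] | optimistic, self-tuning rates, fixed point | three optimistic methods | enlarged domain | yes |
| Yu and Zhao [2026] | optimistic, self-tuning rates | three optimistic methods | $\mathcal X$ | yes |
| **This paper** | Prod, fixed rates | one plain Newton step, two metrics | $\mathcal X$ | no |

**Results.** We prove the guarantee of Yan et al. [2024, Theorem 1] from first principles, without quoting any regret bound. Like Yu and Zhao [2026], we do so by exhibiting a different algorithm with the same feedback and the same order of base learners, under a weaker smoothness assumption.

**Techniques.** Earlier approaches make every component of the ensemble adapt to gradient *differences*. We instead feed the ensemble *residual gradients* $v_t$ that are themselves small:

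$$\sum_t\|v_t\|^2\le 2\sum_t\|\nabla f_t(x_t)-\nabla f_{t-1}(x_{t-1})\|^2+\mathcal O(1).$$

If this inequality failed, one auxiliary weight would exceed the total weight of the ensemble. We also start a learner with rate $\eta$ only when it is needed, and give it the large initial weight $1/\eta$. As a result, no separate convex learner is required and no iterated logarithm appears. The auxiliary weight builds on the idea of betting on a hint due to Cutkosky [2019]. Section 4.2 lists the borrowed ingredients.

**Organization.** Section 2 fixes the setting. Section 3 gives the algorithm, its two main estimates, and the theorem. Section 4 contains an implication and a comparison with earlier work, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations, Assumptions, and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$ for positive semidefinite $M$. All losses are convex and differentiable on $\mathcal X$.

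**Assumption 1 (Boundedness).** The diameter of $\mathcal X$ is at most $D$, and $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal X$. The learner knows $D,G>0$.

**Assumption 2 (Smoothness).** Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

Assumption 2 follows from either of the two smoothness assumptions of Yan et al. [2024]. We use their notions of curvature.

**Definition 1.** A function $f$ is *$\lambda$-strongly convex*, respectively *$\alpha$-exp-concave*, if for all $x,u\in\mathcal X$ the gap $\langle\nabla f(x),x-u\rangle-(f(x)-f(u))$ is at least $\frac\lambda2\|x-u\|^2$, respectively $\frac\alpha2\langle\nabla f(x),x-u\rangle^2$.

### 2.2 Normalization and the Prod Inequality

Replace $\mathcal X$ by $\mathcal X/D$ and $f_t$ by $x\mapsto f_t(Dx)/(8GD)$. The parameters change as

$$(\mathrm{Reg}_T,\ V_T,\ L,\ \lambda,\ \alpha)\mapsto\Big(\frac{\mathrm{Reg}_T}{8GD},\ \frac{V_T}{64G^2},\ \frac{LD}{8G},\ \frac{\lambda D}{8G},\ 8GD\alpha\Big).\tag{2.1}$$

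Except in the statement of Theorem 1, we therefore take **$D=1$ and $G=1/8$**. We will also use

$$a-a^2\le\ln(1+a)\qquad\text{for }a\ge-\tfrac12.\tag{2.2}$$

To verify it, note that $\ln(1+a)-a+a^2$ vanishes at $0$ and has derivative $a(1+2a)/(1+a)$.

## 3 Our Approach

### 3.1 Overall Algorithm

A base learner $i$ has a rate $\eta_i\in\mathcal H\triangleq\{1,\frac12,\frac14,\dots\}$, a weight $w_{t,i}$, and a point $x_{t,i}\in\mathcal X$. Given the residual gradient $v_t$ defined below, its surrogate loss is

$$\ell_{t,i}(x)\triangleq\eta_i\langle v_t,x-x_t\rangle+\eta_i^2\|x-x_t\|^2_{M_{t,i}},\tag{3.1}$$

where $M_{t,i}=\|v_t\|^2I$ for a *scalar* learner and $M_{t,i}=v_tv_t^\top$ for a *matrix* learner. There is also an auxiliary weight $w_{t,0}$, attached to no learner. Sums over $i$ run over the base learners started so far.

> **Algorithm 1.** Choose $x_0\in\mathcal X$ and set $g_0=0$, $S_0=1$, $w_{1,0}=1$. For $t=1,2,\dots$:
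>
> 1. **Activation.** Call $\eta\in\mathcal H$ *active* if $\eta^2S_{t-1}\ge1$. When $\eta$ first becomes active, start one scalar and one matrix learner with rate $\eta$, each with $w_{t,i}=1/\eta$, $x_{t,i}=x_0$, and $A_{t-1,i}=I$.
>
> 2. **Decision.** With $p_{t,i}=\eta_iw_{t,i}/w_{t,0}$, play
> $$x_t=\arg\min_{x\in\mathcal X}\ \langle g_{t-1},x\rangle+\frac1{16}\|x-x_{t-1}\|^2+\frac12\sum_ip_{t,i}\|x-x_{t,i}\|^2.$$
>
> 3. **Residual.** Observe $g_t=\nabla f_t(x_t)$ and set
> $$h_t=\sum_ip_{t,i}(x_{t,i}-x_t),\qquad v_t=g_t-g_{t-1}+h_t,\qquad S_t=S_{t-1}+\|v_t\|^2.$$
>
> 4. **Meta update.**
> $$w_{t+1,0}=w_{t,0}\big(1+\langle v_t,h_t\rangle\big),\qquad w_{t+1,i}=w_{t,i}\big(1+\eta_i\langle v_t,x_t-x_{t,i}\rangle\big).$$
>
> 5. **Base update.** With $A_{t,i}=A_{t-1,i}+\eta_i^2M_{t,i}$, set
> $$x_{t+1,i}=\arg\min_{x\in\mathcal X}\ \langle\nabla\ell_{t,i}(x_{t,i}),x\rangle+\|x-x_{t,i}\|^2_{A_{t,i}}.$$

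The Hessian in Step 2 is a multiple of the identity, so that step is a single Euclidean projection. Step 5 is one projection per learner, in the norm of $A_{t,i}$.

### 3.2 Analysis of Residual Gradients

Write $e_t\triangleq\frac18(x_t-x_{t-1})$, so that $\|e_t\|\le\frac18$. The first lemma allows us to measure regret with $v_t$.

**Lemma 1.** *All weights are positive, $\|v_t\|\le\frac12$, and*

$$\langle g_t+e_t,x_t-u\rangle\le\langle v_t,x_t-u\rangle\qquad\text{for all }u\in\mathcal X.\tag{3.2}$$

*Proof.* Suppose inductively that the weights of round $t$ are positive. The optimality condition of Step 2 is $\langle g_{t-1}+e_t-h_t,x_t-u\rangle\le0$, which is (3.2). Put $u=x_{t,i}$, multiply by $p_{t,i}$, and sum over $i$ to get

$$\|h_t\|^2\le\langle g_{t-1}+e_t,h_t\rangle\le\tfrac14\|h_t\|.$$

Hence $\|h_t\|\le\frac14$ and $\|v_t\|\le\frac12$. Every factor in Step 4 is then at least $\frac12$, so the weights stay positive. $\square$

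The next lemma is the core of the argument. Let $\bar V_T\triangleq\sum_{t=1}^T\|g_t-g_{t-1}\|^2$.

**Lemma 2.** *After Step 4 of round $t$, every weight is at most $4\sqrt{S_t}$. Consequently,*

$$S_T\le2\bar V_T+7.\tag{3.3}$$

*Proof.* Step 4 preserves the total weight, because the definition of $h_t$ gives

$$\sum_i\eta_iw_{t,i}\langle v_t,x_t-x_{t,i}\rangle=-w_{t,0}\langle v_t,h_t\rangle.$$

If $\theta$ is the smallest active rate, the total is therefore $1+2(1+2+\dots+1/\theta)<4/\theta\le4\sqrt{S_t}$. This proves the first claim.

Let $a_t=\langle v_t,h_t\rangle$. Since $v_t-h_t=g_t-g_{t-1}$ and $\|v_t\|\le\frac12$,

$$2a_t=\|v_t\|^2+\|h_t\|^2-\|g_t-g_{t-1}\|^2\qquad\text{and}\qquad2a_t^2\le\|h_t\|^2.$$

Summing over $t$ and applying (2.2) yields

$$S_T-1-\bar V_T\le2\sum_{t=1}^T(a_t-a_t^2)\le2\ln w_{T+1,0}\le\ln(16S_T)\le\ln32+\frac{S_T}2-1.$$

As $2\ln32<7$, this is (3.3). $\square$

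### 3.3 Analysis of Active and Inactive Rates

It remains to bound the regret in terms of $S_T$. For a fixed rate, we treat the rounds before and after its activation separately. The later rounds are covered by the usual MetaGrad calculation, carried out in full in Appendix A.

**Lemma 3.** *Let learner $i$ have rate $\eta$ and start in round $s$. Put $k=1$ for a scalar learner and $k=d$ for a matrix learner. For all $\tau\ge s$ and $u\in\mathcal X$,*

$$-\sum_{t=s}^\tau\ell_{t,i}(u)\le3+2k\ln\big(1+\eta^2S_\tau/k\big).$$

For a scalar learner, this bound is a constant as long as $S_\tau$ is of order $1/\eta^2$. The scalar learners with larger rates therefore cover the earlier rounds.

**Lemma 4.** *For all $\eta\in\mathcal H$ and $u\in\mathcal X$, the sum of $\langle v_t,x_t-u\rangle$ over the rounds $t\le T$ in which $\eta$ is inactive is at most $10/\eta$.*

*Proof.* Group the rounds by their smallest active rate $\theta$, which is determined by $1\le\theta^2S_{t-1}<4$. A nonempty group is an interval $[s,\tau]$ that begins when $\theta$ is activated. It satisfies $\theta^2S_\tau\le\frac{17}4$ and $\theta^2(S_\tau-S_{s-1})\le\frac{13}4$. Lemma 3 for the scalar learner with rate $\theta$, together with $\|x_t-u\|\le1$, gives

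$$\theta\sum_{t=s}^\tau\langle v_t,x_t-u\rangle\le\frac{13}4+3+2\ln\frac{21}4<10.$$

The rate $\eta$ is inactive exactly in the groups with $\theta\ge2\eta$, and $\sum_{\theta\in\mathcal H,\,\theta\ge2\eta}1/\theta<1/\eta$. $\square$

### 3.4 Universal Gradient-Variation Regret Guarantees

Combining these lemmas gives the main result, stated here in the original units and proved in Appendix B.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Lambda_T=\ln\big(3+(V_T+L^2D^2)/G^2\big)$. There is an absolute constant $C$ such that, for every $T\ge1$, Algorithm 1 run on the normalized problem satisfies*

$$\mathrm{Reg}_T\le C\cdot\begin{cases}(G^2/\lambda+GD)\,\Lambda_T&\text{for $\lambda$-strongly convex losses},\\[2pt] d\,(1/\alpha+GD)\,\Lambda_T&\text{for $\alpha$-exp-concave losses},\\[2pt] D\sqrt{V_T}+GD+L^2D^3/G&\text{for convex losses}.\end{cases}$$

*The algorithm is given neither the function class nor any of $\lambda,\alpha,L,V_T,T$. In round $t$ it queries one gradient and runs at most $2+\log_2t$ base learners.*

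**Remark 1.** The bounds hold for all $\lambda,\alpha>0$, and the convex bound also applies to the two curved classes. With $G,D,L$ treated as constants, we thus recover the rates $\mathcal O(\min\{\frac1\lambda\log V_T,\sqrt{V_T}\})$ and $\mathcal O(\min\{\frac d\alpha\log V_T,\sqrt{V_T}\})$ noted by Yan et al. [2024]. ◁

## 4 Implication and Discussion

### 4.1 Implication to Small-Loss Regret

Any upper bound on $\bar V_T$ can be inserted into (3.3). For instance, Appendix C recovers the small-loss rates of Yan et al. [2024] in a few lines.

**Corollary 1.** *Under Assumption 1, suppose that the losses are nonnegative and $L$-smooth on $\mathbb R^d$, and let $F_T=\min_{x\in\mathcal X}\sum_{t\le T}f_t(x)$. In the three cases of Theorem 1, Algorithm 1 has regret $\mathcal O((1+\frac1\lambda)\log(2+F_T))$, $\mathcal O(d(1+\frac1\alpha)\log(2+F_T))$, and $\mathcal O(\sqrt{1+F_T})$.*

### 4.2 Comparison with Previous Approaches

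**What is removed.** The proof of Yan et al. [2024] imports four optimistic regret bounds: Theorem 3.4 of Wei et al. [2016] and Lemmas 10–12 of Yan et al. [2023]. It then estimates the gradient variation of each kind of surrogate and cancels the resulting terms across the two layers. Yu and Zhao [2026] build on the same four optimistic components. Here Lemmas 2–4 replace all of them, and the variation of a surrogate never arises.

**What is borrowed.**

- Cutkosky [2019] obtains optimistic bounds for linear losses by learning a step length along a hint. He uses the polarization identity that appears in Lemma 2 and corrects gradients by normal vectors to handle constraints. This is the closest precursor of our main step.
- The movement penalty in Step 2 and its telescoping are due to Yu and Zhao [2026]. The decomposition of $\bar V_T$ in Appendix B goes back to Chiang et al. [2012].
- The matrix and scalar surrogates come from van Erven and Koolen [2016] and Wang et al. [2020]. The Newton step and its analysis follow Hazan et al. [2007].
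- Inequality (2.2) and the Prod update come from Cesa-Bianchi et al. [2007] and Gaillard et al. [2014].
- Learners are started on the fly by Mhammedi et al. [2019] and Zhao et al. [2025]. Exchanging gradients through the monotonicity of $r-\eta r^2$ is familiar from domain reductions [Mhammedi et al., 2019, Yang et al., 2024].

Our contribution is to place the bet on the hint inside the conserved pool of weights. This yields the direct bound (3.3), which serves all three classes at once. The increasing initial weights then let the pool grow like $\sqrt{S_t}$, which is all that Lemmas 2–4 require.

**Scope.** We do not reanalyze the particular algorithm of Yan et al. [2024]. We also do not treat their stochastically extended adversarial application, or the games of Yu and Zhao [2026]. The additive constant in our convex bound is quadratic in $L$. The proof of Yan et al. [2024] gives one linear in $L$, under their stronger smoothness assumption.

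## 5 Conclusion

Optimal universal gradient-variation regret can be proved without any optimistic meta or base regret bound. One auxiliary weight keeps the residual gradients small, and the rest is a fixed-rate MetaGrad calculation. It would be interesting to combine this device with the single-learner construction of Yang et al. [2027].

## A Proof of Lemma 3

Drop the index $i$ from $\ell$, $M$, and $A$. Write $z_t=x_{t,i}$, $q_t=\nabla\ell_t(z_t)$, and $\Gamma=k\ln(1+\eta^2S_\tau/k)$.

**Meta Regret Analysis.** Let $b_t=\eta\langle v_t,x_t-z_t\rangle\ge-\frac12$. Both types of learner have $M_t\succeq v_tv_t^\top$, so (2.2) gives $-\ell_t(z_t)\le b_t-b_t^2\le\ln(1+b_t)$. The initial weight is $1/\eta$, so Lemma 2 and Bernoulli's inequality yield

$$-\sum_{t=s}^\tau\ell_t(z_t)\le\ln(\eta w_{\tau+1,i})\le\ln4+\tfrac12\ln(\eta^2S_\tau)\le2+\Gamma.\tag{A.1}$$

**Base Regret Analysis.** The optimality condition of Step 5, Young's inequality, and the exact expansion of the quadratic $\ell_t$ give, respectively,

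$$\begin{aligned}
\langle q_t,z_{t+1}-u\rangle&\le\|z_t-u\|_{A_t}^2-\|z_{t+1}-u\|_{A_t}^2-\|z_t-z_{t+1}\|_{A_t}^2,\\
\langle q_t,z_t-z_{t+1}\rangle&\le\|z_t-z_{t+1}\|_{A_t}^2+\tfrac14\|q_t\|_{A_t^{-1}}^2,\\
\ell_t(z_t)-\ell_t(u)&=\langle q_t,z_t-u\rangle-\eta^2\|z_t-u\|_{M_t}^2.
\end{aligned}$$

Since $A_t-\eta^2M_t=A_{t-1}$, these combine to

$$\ell_t(z_t)-\ell_t(u)\le\|z_t-u\|_{A_{t-1}}^2-\|z_{t+1}-u\|_{A_t}^2+\tfrac14\|q_t\|_{A_t^{-1}}^2.\tag{A.2}$$

Here $q_t=\eta v_t+2\eta^2M_t(z_t-x_t)$. We claim that $\|M_t(z_t-x_t)\|_{A_t^{-1}}\le\frac12\|v_t\|_{A_t^{-1}}$. For a matrix learner, $M_t(z_t-x_t)$ is $v_t$ times a number in $[-\frac12,\frac12]$. For a scalar learner, its Euclidean norm is at most $\frac12\|v_t\|$, and $A_t$ is a multiple of $I$. This proves the claim, and $\eta\le1$ gives $\|q_t\|_{A_t^{-1}}\le2\eta\|v_t\|_{A_t^{-1}}$.

Define $c_t$ by $A_t=c_tI$ for a scalar learner and by $c_t=\det A_t$ for a matrix learner. In both cases,

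$$\tfrac14\|q_t\|_{A_t^{-1}}^2\le\eta^2\|v_t\|_{A_t^{-1}}^2=1-\frac{c_{t-1}}{c_t}\le\ln\frac{c_t}{c_{t-1}},$$

where the matrix case uses $\det(A-yy^\top)=(1-y^\top A^{-1}y)\det A$. We have $c_{s-1}=1$ and $\ln c_\tau\le\Gamma$. In the matrix case, the latter is the AM–GM inequality for the eigenvalues of $A_\tau$, whose sum is at most $d+\eta^2S_\tau$.

Summing (A.2) now gives $\sum_{t=s}^\tau(\ell_t(z_t)-\ell_t(u))\le1+\Gamma$. Adding (A.1) proves the lemma. $\square$

## B Proof of Theorem 1

Lemma 1 gives $S_{t-1}\le t$. Thus at most $1+\log_4t$ rates are active in round $t$, which gives the stated number of learners.

**Regret Decomposition.** Let $u$ attain the minimum in (1.1), and let $P=\sum_{t=1}^T\|x_t-x_{t-1}\|^2$. For $t\ge2$, insert $\nabla f_{t-1}(x_t)$ between $g_t$ and $g_{t-1}$. Smoothness gives $\bar V_T\le\frac1{64}+2V_T+2L^2P$, so (3.3) implies

$$S_T\le8+4V_T+4L^2P.\tag{B.1}$$

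Define

$$\Delta_t\triangleq f_t(x_t)-f_t(u)+\langle e_t,x_t-u\rangle-2\|e_t\|^2.$$

We have $16\langle e_t,x_t-u\rangle=\|x_t-u\|^2-\|x_{t-1}-u\|^2+\|x_t-x_{t-1}\|^2$ and $2\sum_t\|e_t\|^2=P/32$. Telescoping gives

$$\mathrm{Reg}_T\le\sum_{t=1}^T\Delta_t-\frac P{32}+\frac1{16}.\tag{B.2}$$

By convexity and (3.2), $\Delta_t\le\langle v_t,x_t-u\rangle$ in every round. Lemma 4 therefore also bounds the sum of $\Delta_t$ over the rounds in which a given rate is inactive.

**Convex Losses.** Let $\eta$ be the largest rate that is inactive in round $T$. It is inactive in all earlier rounds as well. Since $2\eta$ is active in round $T$, we have $1/\eta\le2\sqrt{S_T}$, and Lemma 4 gives $\sum_t\Delta_t\le20\sqrt{S_T}$. By (B.1) and (B.2),

$$\mathrm{Reg}_T\le40\sqrt{2+V_T}+40L\sqrt P-\frac P{32}+\frac1{16}\le40\sqrt{2+V_T}+12800L^2+1.\tag{B.3}$$

**Curved Losses.** In each case we choose a learner $i$, with rate $\eta$, such that $\Delta_t\le-\ell_{t,i}(u)/\eta$ whenever $\eta$ is active.

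*Strongly convex case.* Take the scalar learner with the largest rate $\eta\le2\lambda$, so that $k=1$ and $1/\eta\le\max\{1,1/\lambda\}$. Then $\eta\|v_t\|^2\le\lambda/2$. Definition 1 and (3.2) give

$$\Delta_t\le\langle v_t,x_t-u\rangle-\frac\lambda2\|x_t-u\|^2\le-\ell_{t,i}(u)/\eta.$$

*Exp-concave case.* Take the matrix learner with the largest rate $\eta\le\alpha/4$, so that $k=d$ and $1/\eta\le\max\{1,8/\alpha\}$. Let $r_t=\langle g_t+e_t,x_t-u\rangle$. Then $\eta r_t^2\le\frac\alpha2\langle g_t,x_t-u\rangle^2+2\|e_t\|^2$, so Definition 1 gives the first inequality in

$$\Delta_t\le r_t-\eta r_t^2\le\langle v_t,x_t-u\rangle-\eta\langle v_t,x_t-u\rangle^2=-\ell_{t,i}(u)/\eta.$$

The second holds because $r_t\le\langle v_t,x_t-u\rangle\le\frac12$ by Lemma 1, and $r\mapsto r-\eta r^2$ is increasing on $(-\infty,\frac12]$.

In either case, apply Lemma 4 to the rounds in which $\eta$ is inactive, and Lemma 3 to the remaining rounds, if there are any. This gives

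$$\sum_{t=1}^T\Delta_t\le\frac{13}\eta+\frac{2k}\eta\ln\big(1+\eta^2S_T/k\big).$$

Put $K=9+4V_T+256L^2$. By (B.1) and $\eta\le1\le k$,

$$1+\frac{\eta^2S_T}k\le K\Big(1+\frac{\eta P}{64k}\Big)\le K\exp\Big(\frac{\eta P}{64k}\Big).$$

The exponential contributes exactly $P/32$ to the bound on $\sum_t\Delta_t$, and this cancels in (B.2). Since $6\ln9>13+\frac1{16}$, we obtain

$$\mathrm{Reg}_T\le\frac1{16}+\frac{13+2k\ln K}\eta\le\frac{8k}\eta\ln\big(9+4V_T+256L^2\big).\tag{B.4}$$

Undoing the normalization (2.1) in (B.3) and (B.4) gives the three bounds of the theorem. $\square$

## C Proof of Corollary 1

We may assume $L>0$ and $\mathrm{Reg}_T>0$. The standard self-bounding argument gives

$$0\le f_t(x_t-g_t/L)\le f_t(x_t)-\frac{\|g_t\|^2}{2L}.$$

Hence $\bar V_T\le4\sum_t\|g_t\|^2\le8L(F_T+\mathrm{Reg}_T)$, and (3.3) yields $S_T\le7+16L(F_T+\mathrm{Reg}_T)$. Also, (B.2) implies $\mathrm{Reg}_T\le\sum_t\Delta_t+\frac1{16}$.

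It follows that (B.1) and (B.2) remain valid when $(\mathrm{Reg}_T,V_T,L^2,P)$ is replaced by $(\mathrm{Reg}_T/2,\ 4LF_T,\ L/4,\ 16\,\mathrm{Reg}_T)$. The rest of Appendix B uses these four quantities only through those two inequalities. Thus (B.3) and (B.4) hold after the same replacement, which proves the corollary. $\square$
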